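\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\AW}{\textbf{AW}}
\newcommand{\tr}{\mathop{\mathrm{trace}}}
\begin{document}
\title{\LARGE\bfseries The optimal rate for symmetric rendezvous search with a deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players look for each other among $n$ locations, using the same
randomized strategy and no common labelling. We ask how small they can make
the probability of not having met by step $k$. The answer is
$2^{-k+O(\sqrt k\log k)}$ for every fixed $n\geq2$. In the long run the chance
of failure can be halved at every step, however many locations there are, and
it cannot be made to fall faster. On three locations with a common sense of
clockwise we find the answer to within a factor of order $\sqrt k$, and exactly
for $k=4,6,8$, where it is $1/10$, $1/35$ and $1/126$. The proof also improves
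the known upper bound (for even $k$) and lower bound for subsets of
$\mathbb Z_3^k$ with no nonzero difference in $\{0,1\}^k$.
\end{abstract}

\section{Symmetric rendezvous search with a deadline}

Two players start at different vertices of the complete graph $K_n$. At every
step each goes to a vertex of his choice, possibly the one he already occupies.
Each has his own labelling of the vertices by $0,\ldots,n-1$, in which $0$ is
his starting point. The vertex that player II calls $a$ is called $\pi(a)$ by
player I, where $\pi$ is uniformly distributed over the permutations with
$\pi(0)\neq0$. A strategy is a distribution on sequences of labels. The players
draw sequences $X$ and $Y$ from it independently, and they meet at step
\[
T=\min\{t\geq1: X_t=\pi(Y_t)\}\,.
\]
Let $q_k(n)$ be the least achievable value of $P(T>k)$.

The game goes back to Alpern in 1976, and the usual aim is to minimize $ET$.
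In the strategy of Anderson and Weber (1990), written \AW, a player spends each
block of $n-1$ steps either at home or on a random tour of the other vertices.
Weber (2009) proved that \AW\ minimizes $ET$ on $K_3$, and indeed every sum
$\sum_{i\leq k}P(T>i)$. Cembrano, Fischer and Klimm (2026) have shown that it
does not minimize $ET$ for any $n\geq4$.

Just before his theorem, Weber notes that \AW\ does not minimize the individual
terms. It gives $P(T>4)=1/9$, whereas $1/10$ is possible. This remark prompts
our question. Is $1/10$ the best value, and how large does the advantage become
for later deadlines?

The familiar strategies suggest that the answer should worsen as $n$ grows.
Random search reduces $P(T>k)$ by a factor $1-1/n$ per step. For \AW\ the
factor is $1/\sqrt3$ on $K_3$, and it tends to $1$ with $n$. The closest
earlier work on deadlines is by Dani, Hayes, Moore and Russell (2016), who take
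$k$ proportional to $n$ and let $n\to\infty$. They achieve
$P(T>4n)=O(1/\log n)$, and repeating their scheme again gives a factor per step
that tends to $1$. We shall see that the optimal factor is $1/2$ for every $n$.

The problem turns out to be related to the Sperner capacity of directed graphs.
Calderbank, Frankl, Graham, Li and Shepp (1993) and Blokhuis (1993) found the
capacity of the cyclic triangle by rank arguments, which Alon (1998) extended.
Our general lower bound combines their method with the random ordering argument
of Caro and Wei. Once this connection is made, an upper bound $2^{-k+o(k)}$ can
be drawn from the theorem of Gargano, K\"orner and Vaccaro (1994) on families
of digraphs. We give instead a direct construction, with error term
$O(\sqrt k\log k)$.

Section 2 finds the optimal rate on $K_n$. Section 3 gives sharper results on
$K_3$. Section 4 explains the ideas behind the constructions, and Section 5
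lists what remains open.

\section{Optimality of the rate $1/2$}

If $\pi$ has a fixed point, the players can meet within $n$ steps by both
visiting $0,1,\ldots,n-1$ in order. So the difficulty lies with the
derangements, the permutations with no fixed point. Part (a) below holds even
for a strategy designed for one known derangement. Part (b) shows that a single
strategy can do nearly as well against all of them.

\begin{theorem}
For each $n\geq2$ there is a constant $C$ such that the following hold for
$k\geq2$.
\begin{enumerate}
\item[(a)] Every strategy has $P(T>k\mid\pi)\geq2^{-k}$ for every derangement $\pi$.
\item[(b)] For each $k$, some strategy has
$P(T>k\mid\pi)\leq2^{-k+C\sqrt k\log k}$ for every $\pi$.
\item[(c)] There is one strategy that has
$P(T>k\mid\pi)\leq2^{-k+Ck^{2/3}\log k}$ for every $\pi$ and every $k$.
\end{enumerate}
Consequently
\[
\tfrac13\,2^{-k}\leq q_k(n)\leq2^{-k+C\sqrt k\log k}\,,
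\]
and for $\beta>1$ the players can make $E[\beta^T]$ finite if and only if
$\beta<2$.
\end{theorem}

\paragraph{Proof}
The consequences follow from (a)--(c), because at least a third of all
permutations are derangements and
$E[\beta^T]=1+(\beta-1)\sum_{k\geq0}\beta^kP(T>k)$.

\subsection*{The lower bound}

Fix a derangement $\pi$. For words $x,y$ of length $k$, write $x\to y$ if
$x_t\neq\pi(y_t)$ for all $t$. Note that $x\to x$. Treat the labels as real
numbers and put
\[
F(x,y)=\prod_{t=1}^k\bigl(x_t-\pi(y_t)\bigr)\,.
\]
Then $F(x,y)\neq0$ exactly when $x\to y$. Also $F$ is the $k$th Kronecker power
of a matrix of rank at most $2$, so its rank is at most $2^k$.

Let $p$ be the distribution of a player's first $k$ labels, and let
$r(x)=\sum_{y:\,x\to y}p(y)$. Give each word $x$ in the support of $p$ an
independent exponential clock of rate $p(x)$. Select $x$ if its clock is the
first to ring in $\{y:x\to y\}$. This has probability $p(x)/r(x)$.

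If $x$ and $y$ are distinct selected words and $x\to y$, then $x$ rang before
$y$. So the selected words, in order of ringing, index a triangular submatrix
of $F$ with nonzero diagonal. There are therefore at most $2^k$ of them, and
taking expectations gives $\sum_xp(x)/r(x)\leq2^k$. By the Cauchy--Schwarz
inequality,
\[
P(T>k\mid\pi)=\sum_xp(x)r(x)\geq\Bigl(\sum_x\frac{p(x)}{r(x)}\Bigr)^{-1}\geq2^{-k}\,.
\]

\subsection*{A strategy for a known deadline}

List the derangements as $\pi_1,\ldots,\pi_L$. To $\pi_j$ we attach a point
$z_j=(j,j^2)$ and a linear form $\ell_j(s,t)=2js-t$ on $\mathbb Z^2$. These
satisfy
\begin{equation}
\ell_j(z_j)-\ell_j(z_i)=(i-j)^2\,.\label{convex}
\end{equation}

We arrange $m^2$ steps of the game in a square $V=\{1,\ldots,m\}^2$. A
\emph{plan} $(x,e)$ gives each cell $v\in V$ a label $x_v\in\mathbb Z_n$ and a
bit $e_v\in\{0,1\}$. A player who follows the plan takes the cells in a fixed
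order and goes to $x_v$ at cell $v$. The bits serve only to restrict which
plans are used. The \emph{signature} of a plan consists of the sums
\begin{align}
\sigma(u)&=\sum_{\substack{1\leq i\leq L,\ v\in V\\ v+z_i=u}}
\pi_i^{-e_v}(x_v)\pmod n\,,&&u\in\mathbb Z^2\,,\label{sig1}\\
\lambda(j,c)&=\sum_{v\in V:\ \ell_j(v)=c}e_v\,,&&1\leq j\leq L,\ c\in\mathbb Z\,.
\label{sig2}
\end{align}
Here $\pi_i^{0}$ is the identity, and the sums in \eqref{sig2} are integers.

The key fact is that \emph{if the players follow different plans with the same
signature, then they meet, whichever derangement relates their labels.}

To prove this, let player I follow $(x,e)$ and player II follow $(y,f)$, and
suppose $\pi=\pi_j$. Let
\[
\Delta=\{v\in V:(x_v,e_v)\neq(y_v,f_v)\}\,.
\]
Let $c$ be the greatest value of $\ell_j$ on $\Delta$, and let $\Delta^*$ be the
set of cells of $\Delta$ at which it is attained.

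Take any $v\in\Delta^*$ and compare the two sums \eqref{sig1} at $u=v+z_j$. A
term with $i\neq j$ comes from the cell $v+z_j-z_i$. By \eqref{convex}, $\ell_j$
exceeds $c$ at that cell, so the two plans agree there. The sums are equal, and
hence so are the terms with $i=j$. Thus
\begin{equation}
\pi^{-e_v}(x_v)=\pi^{-f_v}(y_v)\quad\text{for every }v\in\Delta^*\,.\label{edge}
\end{equation}
If $e_v=f_v$, then \eqref{edge} would give $x_v=y_v$, contrary to $v\in\Delta$.
So on the line $\ell_j=c$ the bits of the two plans differ exactly on the
nonempty set $\Delta^*$. By \eqref{sig2} they have the same sum on this line.
Hence some $v\in\Delta^*$ has $e_v=1$ and $f_v=0$. At that cell \eqref{edge}
reads $x_v=\pi(y_v)$, and the players meet.

Now we count. There are $(2n)^{m^2}$ plans. The sum $\sigma(u)$ is empty unless
$u$ lies in a fixed rectangle of $(m+L)(m+L^2)$ points. The form $\ell_j$ takes
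at most $(2j+1)m$ values on $V$, so at most $3L^2m$ of the sums $\lambda(j,c)$
are nonempty. Each of these lies in $\{0,\ldots,m\}$. Therefore some signature
is shared by a set $\mathcal A_m$ of plans with
\begin{equation}
|\mathcal A_m|\geq\frac{(2n)^{m^2}}{n^{(m+L)(m+L^2)}\,(m+1)^{3L^2m}}
=2^{\,m^2-O(m\log(m+1))}\,,\label{count}
\end{equation}
where the implied constant depends only on $n$.

In a \emph{round of size $m$}, a player visits $0,\ldots,n-1$ in order and then
follows a plan drawn uniformly from $\mathcal A_m$. This takes $n+m^2$ steps.
If $\pi$ has a fixed point the players meet in the first part. Otherwise they
meet in the second part, unless they have drawn the same plan. So for every
$\pi$ the round fails with probability at most $1/|\mathcal A_m|$.

For $k>n$ take $m=\lfloor\sqrt{k-n}\rfloor$. Then $m^2=k-O(\sqrt k)$, and
\eqref{count} gives (b). Smaller $k$ are covered by increasing $C$.

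\subsection*{A strategy for all deadlines}

Play independent rounds of sizes $1,2,3,\ldots\,$. If $r$ rounds are complete
by step $k$, then $r=O(k^{1/3})$ and $\sum_{m\leq r}m^2=k-O(k^{2/3})$. Given
$\pi$, the rounds fail independently. So \eqref{count} gives
\[
\log_2P(T>k\mid\pi)\leq-\sum_{m\leq r}m^2+O\bigl(r^2\log(r+1)\bigr)
=-k+O(k^{2/3}\log k)\,.
\]
This proves (c).\hfill\rule{8pt}{8pt}

\section{Optimal deadline strategies on $K_3$}

As in Weber's analysis, let the players on $K_3$ have a common sense of
clockwise. Then $\pi(a)=a\pm1\pmod 3$, with each sign equally likely. Since $X$
and $Y$ are exchangeable,
\[
P(T>k)=P\bigl(Y_t-X_t\in\{0,1\}\text{ for all }t\leq k\bigr)=p^\top B_kp\,,
\]
where $p$ is the distribution of the first $k$ labels and
\[
B_k=(I+S)^{\otimes k}\,,\qquad
S=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}.
\]

Write $q_k^*$ for the minimum of $p^\top B_kp$. The orientation makes little
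difference. Players can discard it by tossing private coins, so
$q_k^*\leq q_k(3)$. Players who lack it can first visit labels $1$ and $2$,
which brings them together if their orientations are opposite, so
$q_{k+2}(3)\leq\frac12q_k^*$.

Call $A\subseteq\mathbb Z_3^k$ a \emph{code} if $y-x\notin\{0,1\}^k$ for all
distinct $x,y\in A$, and let $\alpha_k$ be the largest size of a code. The
uniform distribution on a code shows that $q_k^*\leq1/\alpha_k$. The standard
lower bound is $\alpha_k\geq\binom k{\lfloor k/2\rfloor}$. The upper bound
$2^k$ was improved by Huang, Klurman and Pohoata (2020), and then by Xu and Yip
(2022) to $(\frac12+o(1))2^k$ for even $k$ and $(\frac13+o(1))2^k$ for odd $k$.
Both papers count eigenvalues by Cvetkovi\'c's method. We do so too, but we
introduce a complex phase and extend the bound from codes to all
distributions. Let
\[
N_k(h)=\sum_{j\equiv h\ (\mathrm{mod}\ 6)}\binom{k+1}{j}\,.
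\]

\begin{theorem}
For all $k\geq1$,
\[
\binom{k+1}{\lfloor k/2\rfloor}\leq\alpha_k\leq N_k(\lfloor k/2\rfloor)
\qquad\text{and}\qquad
\binom{k+1}{\lfloor k/2\rfloor}\leq\frac1{q_k^*}\leq N_k(\lceil k/2\rceil)\,.
\]
In particular, $\alpha_1,\ldots,\alpha_8$ are $1,3,4,10,15,35,56,126$, and
\[
q_2^*=\tfrac13\,,\quad q_4^*=\tfrac1{10}\,,\quad
q_6^*=\tfrac1{35}\,,\quad q_8^*=\tfrac1{126}\,.
\]
As $k\to\infty$ we have $\alpha_k\leq(\frac13+o(1))2^k$ and
\[
3-o(1)\leq2^kq_k^*\leq(1+o(1))\sqrt{\pi k/8}\,.
\]
Moreover, there is one strategy that has
$P(T>k)\leq2^{-k+O(k^{1/3}\log k)}$ for all $k\geq2$.
\end{theorem}

Here and in the proof $\pi$ is the usual constant. For comparison, \AW\ gives
$1/3$, $1/9$, $1/27$ and $1/81$ at $k=2,4,6,8$.

\paragraph{Proof}
The exact values follow from the first display, because the sum
$N_k(\lfloor k/2\rfloor)$ has only one term when $k\leq8$. The asymptotic
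statements follow from Stirling's formula and from
$N_k(h)=2^k/3+O(3^{k/2})$, which is obtained by averaging
$\zeta^{-h}(1+\zeta)^{k+1}$ over the sixth roots of unity $\zeta$. It remains
to prove the first display and the last sentence.

\subsection*{The code}

Put $h=\lfloor k/2\rfloor$. Let $A_1$ consist of the words in $\{0,1\}^k$ with
exactly $h$ ones. Let $A_2$ consist of the words in $\{0,2\}^k$ with exactly
$h-1$ zeros. We check that the difference of any two distinct words of
$A_1\cup A_2$ contains both a $1$ and a $2$.

Within $A_1$ or $A_2$ this is clear, since the words are rearrangements of each
other on two letters. Now take $x\in A_1$ and $y\in A_2$. The word $x$ has $h$
ones and at least $h$ zeros, while $y$ equals $2$ in all but $h-1$ places. So
$(x_t,y_t)$ takes both the values $(1,2)$ and $(0,2)$, as required.

Thus $A_1\cup A_2$ is a code of size
$\binom kh+\binom k{h-1}=\binom{k+1}h$. This gives the lower bounds on
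$\alpha_k$ and $1/q_k^*$. For $k=4$ the code is
\[
0011,\ 0101,\ 0110,\ 1001,\ 1010,\ 1100,\ 0222,\ 2022,\ 2202,\ 2220\,.
\]

\subsection*{The eigenvalue bound}

Let $M=(I-S)^{\otimes k}$, so that $|M(x,y)|=B_k(x,y)$. The matrix $I-S$ is
real and normal, with eigenvalues $0$ and $\sqrt3\,e^{\pm i\pi/6}$. So the
nonzero eigenvalues of $M$ are $3^{k/2}e^{i\pi(k-2j)/6}$, taken $\binom kj$
times, for $0\leq j\leq k$.

For $h\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$ put $\theta=\pi(2h-k-1)/6$,
so that $|\theta|\leq\pi/3$, and define the Hermitian matrix
\[
H=\frac{e^{i\theta}M+e^{-i\theta}M^\top}{2\cos\theta}\,.
\]
The eigenvalue of $H$ corresponding to $j$ is a positive multiple of
$\cos\bigl(\pi(2h-2j-1)/6\bigr)$. It is positive exactly when $j\equiv h$ or
$h-1\pmod6$. By Pascal's rule, $H$ has $N_k(h)$ positive eigenvalues.

The diagonal entries of $H$ are $1$. For $x\neq y$, at most one of $y-x$ and
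$x-y$ lies in $\{0,1\}^k$, and so
\begin{equation}
|H(x,y)|^2=\frac{B_k(x,y)+B_k(y,x)}{4\cos^2\theta}\,.\label{entries}
\end{equation}
A code therefore indexes an identity submatrix of $H$, and its size is at most
the number of positive eigenvalues. Taking $h=\lfloor k/2\rfloor$ gives the
upper bound on $\alpha_k$.

Now take $h=\lceil k/2\rceil$, so that $\theta$ is $0$ or $-\pi/6$ and
$4\cos^2\theta\geq3$. Given a distribution $p$, let $G=DHD$, where $D$ is
diagonal with entries $\sqrt{p(x)}$. Then $\tr G=1$, and by \eqref{entries},
\[
\tr G^2=\sum_{x,y}p(x)p(y)|H(x,y)|^2
\leq\sum_xp(x)^2+\tfrac23\sum_{x\neq y}p(x)p(y)B_k(x,y)\leq p^\top B_kp\,.
\]
The matrix $G$ has no more positive eigenvalues than $H$, and its positive
eigenvalues sum to at least $1$. By the Cauchy--Schwarz inequality,
$\tr G^2\geq1/N_k(h)$. This gives the upper bound on $1/q_k^*$.

\subsection*{All deadlines at once}

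For even $w\geq4$, consider the walk on $\{1,\ldots,w-1\}$ that starts at $w/2$
and moves from $s$ to $s\pm1$ with probability
\[
\frac{\sin(\pi(s\pm1)/w)}{2\cos(\pi/w)\sin(\pi s/w)}\,.
\]
A player simulates this walk, visiting label $1$ at each step up and label $0$
at each step down. The sines telescope, so each word of length $t$ has
probability at most $(2\cos(\pi/w))^{-t}$.

Suppose two such words have $y-x\in\{0,1\}^t$. Then $y$ comes from $x$ by
changing zeros to ones. Each change raises the endpoint of the walk by $2$, so
there are fewer than $w/2$ changes. Hence the probability that
$Y-X\in\{0,1\}^t$ is at most
\[
(t+1)^{w/2}\bigl(2\cos(\pi/w)\bigr)^{-t}=2^{-t+O(t/w^2+w\log(t+1))}\,.
\]
Play independent rounds $j=1,2,\ldots\,$, the $j$th having length $8^j$ and
$w=2^{j+1}$. The probabilities for the rounds multiply. Round $j$, whether
complete or not, adds $O(j2^j)$ to the error in the exponent. The rounds begun
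by step $k$ therefore add $O(k^{1/3}\log k)$ in all.\hfill\rule{8pt}{8pt}

\section{On the ideas behind the proofs}

Suppose first that the derangement $\pi$ is known. The players can agree on a
label $a$ and go to $\pi^{e_t}(a)$ at step $t$, where $e$ is a random binary
word of fixed weight. Two different words have a place where the first has $1$
and the second has $0$, and the players meet there. This is the principle of
the codes of Berger (1961).

The label $a$ may vary with time. It need only be common to the two players at
the places where we compare their bits. Gargano, K\"orner and Vaccaro handle two
digraphs at once by linking consecutive blocks of a word. The first block in
which two words differ then serves one digraph, and the last block serves the
other. Larger families are treated by induction.

A finite set on a line has only two ends, but a finite set in the plane has an
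extreme edge or corner in every direction. Laying time out in a square lets
each derangement have a direction of its own. The use of the corners of a
polygon in \eqref{sig1} is familiar from algebraic subshifts such as that of
Ledrappier (1978). All $L$ derangements share the same equations, and there is
about one equation for each cell. These use up the freedom in the labels and
leave one free bit per step. The boundary of the square and the line sums
\eqref{sig2} account for the error term.

The numbers $3,4,10,15,35,\ldots$ of Theorem 2 have appeared elsewhere. The
greatest number of nodes of a nodal cubic hypersurface in complex projective
$k$-space is $\binom{k+1}{\lfloor k/2\rfloor}$, by a bound of Varchenko (1983)
and examples of Kalker (1986). In particular, Weber's $10$ is also the number of
nodes of the Segre cubic. There is a reason to expect a link: modulo its kernel
and up to sign, $M$ is the Seifert form of the singularity
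$z_1^3+\cdots+z_k^3$. Our proof sees the angles $\pi(k-2j)/6$ only modulo
$2\pi$, which produces the extra terms in $N_k$. Varchenko's argument uses
Hodge theory to distinguish them. This is only an analogy, and none of our
proofs depends on it.

\section{Further questions}

\begin{enumerate}
\item We have not found the exact order of $q_k^*$. We conjecture that
$\alpha_k=\binom{k+1}{\lfloor k/2\rfloor}$ for all $k$, and that
$q_k^*=1/\alpha_k$ for even $k$. The first undecided case is
$\alpha_9\in\{210,211\}$.

\item We do not know whether an error term of order $\sqrt k$ is needed when
$n\geq4$. Nor do we know whether it must cost more to be ignorant of the
deadline, as it does in our constructions.

\item The constant $C$ in our proof of Theorem 1 grows like a power of $n!$.
How large must $k$ be, in terms of $n$, before $q_k(n)^{1/k}$ is close to $1/2$?

\item The optimal rate can be had at an arbitrarily small cost in the mean.
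Follow a strategy with nearly optimal $ET$ for $K$ steps, and then start the
strategy of Theorem 1(c). That strategy has bounded mean for every $\pi$, so the
change increases $ET$ by at most a constant times $P(T>K)$.

\item Weber's theorem implies that \AW\ minimizes $\sum_k\beta^kP(T>k)$ on
$K_3$ for $0<\beta\leq1$. With a common sense of clockwise this fails at
$\beta=3/2$. The ten-word code has $P(T>k)=0.67,\,0.43,\,0.25,\,0.1$ for
$k=1,2,3,4$, and repeating it makes the sum less than $7.73$, against $8$ for
\AW. At what value of $\beta$ does \AW\ stop being optimal?
\end{enumerate}

\subsection*{References}
{\small\parindent0pt\parskip2pt
Alon, N. (1998). On the capacity of digraphs. \emph{European J. Combin.} 19, 1--5.

Anderson, E. J. and Weber, R. R. (1990). The rendezvous problem on discrete
locations. \emph{J. Appl. Probab.} 27, 839--851.

Berger, J. M. (1961). A note on error detection codes for asymmetric channels.
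\emph{Inform. Control} 4, 68--73.

Blokhuis, A. (1993). On the Sperner capacity of the cyclic triangle.
\emph{J. Algebraic Combin.} 2, 123--124.

Calderbank, A. R., Frankl, P., Graham, R. L., Li, W.-C. W. and Shepp, L. A.
(1993). The Sperner capacity of linear and nonlinear codes for the cyclic
triangle. \emph{J. Algebraic Combin.} 2, 31--48.

Cembrano, J., Fischer, F. and Klimm, M. (2026). Faster symmetric rendezvous I:
finitely many locations. arXiv:2604.02058.

Dani, V., Hayes, T. P., Moore, C. and Russell, A. (2016). Codes, lower bounds,
and phase transitions in the symmetric rendezvous problem.
\emph{Random Structures Algorithms} 49, 742--765.

Gargano, L., K\"orner, J. and Vaccaro, U. (1994). Capacities: from information
theory to extremal set theory. \emph{J. Combin. Theory Ser. A} 68, 296--316.

Huang, H., Klurman, O. and Pohoata, C. (2020). On subsets of the hypercube with
prescribed Hamming distances. \emph{J. Combin. Theory Ser. A} 171.

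Kalker, T. (1986). \emph{Cubic fourfolds with fifteen ordinary double points.}
Thesis, Leiden.

Ledrappier, F. (1978). Un champ markovien peut \^etre d'entropie nulle et
m\'elangeant. \emph{C. R. Acad. Sci. Paris} 287, 561--563.

Varchenko, A. N. (1983). On semicontinuity of the spectrum and an upper bound
for the number of singular points of a projective hypersurface.
\emph{Soviet Math. Dokl.} 27, 735--739.

Weber, R. R. (2009). The optimal strategy for symmetric rendezvous search on
$K_3$. arXiv:0906.5447. Journal version: \emph{Math. Oper. Res.} 37 (2012), 111--122.

Xu, Z. and Yip, C. H. (2022). Intersective sets over abelian groups.
arXiv:2207.00053.
\par}
\end{document}
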